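# Limits of Dynamic Population Sizes in NSGA-II: A Fitness-Level Theorem and Exponential Slowdowns

Claude

*Autonomous unpublished manuscript*

## Abstract

Opris recently introduced NSGA-II-DYN, whose population grows to four times the current number of non-dominated objective vectors. On the bi-objective CLIMB problem it has the same runtime guarantee as GSEMO and can beat NSGA-II with a fixed population size. We study how far this extends for the same algorithm, which has no effective cap on the population size and creates at most as many offspring as parents.

NSGA-II-DYN matches the fitness-level bound of GSEMO, up to a constant factor, on every bi-objective problem whose levels are ordered by dominance. In general, however, it can be exponentially slower than both competitors. We construct two functions, FORK and RACE, with a one-point Pareto front and no local optima. GSEMO solves both in $O(n\log n)$ expected evaluations, and NSGA-II with any fixed sizes $\mu\ge4$ and $\lambda\ge1$ needs $O(\mu n^2+\lambda n)$. With overwhelming probability, NSGA-II-DYN needs $2^{\Omega(\sqrt n)}$ evaluations on FORK if the number of offspring is proportional to the population size. On RACE it needs $2^{\Omega(n)}$ for every choice of the offspring numbers. The lower bounds assume that offspring numbers and tie-breaking do not depend on the bit strings.

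## 1 Introduction

A multi-objective evolutionary algorithm must hold many trade-offs at once, but every additional individual competes for fitness evaluations. The two most studied algorithms handle this differently. GSEMO [7] stores one individual per non-dominated objective vector, while NSGA-II [2] has a population size fixed by the user.

Opris [16] combined these designs in NSGA-II-DYN. On his class $\mathrm{CLIMB}_\ell$, whose Pareto front has size $\ell$, this algorithm and GSEMO reach the front in $O(n\log n)$ expected evaluations. A fixed population large enough to hold the front needs $\Omega(\ell n)$. One may therefore hope that NSGA-II-DYN is always roughly as fast as GSEMO, or at least never much slower than both of the algorithms it combines.

**Our contribution:** We first extend the hill-climbing result of [16]. Suppose the search space is divided into levels, each point dominates all points on lower levels, and mutation leaves level $i$ upwards with probability at least $p_i$. Then GSEMO reaches the top level in at most $\sum_i1/p_i$ expected steps. We prove that NSGA-II-DYN needs $O(\sum_i1/p_i)$ evaluations, however many incomparable points a level contains (Theorem 7). The analysis in [16] controls the population size through an upper bound of $19/80<1/4$ on the improvement probability. We need no such bound.

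Our main results show that both hopes fail in general. In the table, $\mu_t$ and $\lambda_t$ are the numbers of parents and offspring in generation $t$, and all entries are expected numbers of evaluations.

| Algorithm | FORK | RACE |
|---|---|---|
| GSEMO | $O(n\log n)$ | $O(n\log n)$ |
| NSGA-II, fixed $\mu\ge4$, $\lambda\ge1$ | $O(\mu n^2+\lambda n)$ | $O(\mu n^2+\lambda n)$ |
| NSGA-II-DYN, $\lambda_t=\Omega(\mu_t)$ | $2^{\Omega(\sqrt n)}$ | $2^{\Omega(n)}$ |
| NSGA-II-DYN, $\lambda_t=\Omega(\mu_t^\alpha)$, constant $0\le\alpha<1$ | $\Omega(n^{1+1/(2-2\alpha)})$ | $2^{\Omega(n)}$ |
| NSGA-II-DYN, any $\lambda_t$ | $\Omega(n^{3/2})$ | $2^{\Omega(n)}$ |

As in [16], we assume $1\le\lambda_t\le\mu_t$ and no effective cap on $\mu_t$. The lower bounds also assume that $\lambda_t$ and the tie-breaking do not depend on the bit strings.

FORK exposes a feedback loop. Its dominance order is a tree, and an offspring is almost always comparable with its parent. GSEMO is therefore fast from every initial point. Two offspring of the same parent, however, can be incomparable. NSGA-II-DYN keeps both and enlarges its population, which produces more such pairs. RACE shows that creating fewer offspring is no general remedy.

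**Related work:** The runtime analysis of NSGA-II began with Zheng, Liu and Doerr [19]. Doerr, Krejca and Wietheger [5] proved speedups from doubling its population on a schedule, and Doerr, Krejca and Weeks [4] analyzed a MOEA/D with a varying number of subproblems. In single-objective optimization, Lässig and Sudholt [13] showed that adaptive offspring numbers preserve the bounds of the fitness-level method [17]. Theorem 7 is in the same spirit, but their schemes shrink the population after every success, while NSGA-II-DYN may enlarge it.

The closest lower bound is due to Horoba and Neumann [10]. They showed that an exponentially large Pareto front can inflate the population of GSEMO and prevent a good approximation. Li et al. [15] showed that fixed-size algorithms avoid this. Dang, Opris and Sudholt [1] separated GSEMO from fixed-size algorithms with duplicate avoidance by means of a trap. In all these examples GSEMO itself fails. We know of no earlier example on which NSGA-II-DYN is asymptotically slower than both GSEMO and NSGA-II.

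We borrow several standard ideas. Leading the search to the start of a path by rewarding zeros is used in [12]. Races between two directions of progress separate population sizes in [11, 18], where the losing algorithm ends in a local optimum. Our speed limit (Lemma 12) is a martingale form of Witt's family-tree argument [18].

## 2 Preliminaries

**Notation:** We maximize functions $f=(f_1,f_2)$ on $\{0,1\}^n$, and asymptotic statements assume that $n$ is large. We write $\vec1=(1,1)$. The numbers of ones and zeros of $x$ are $|x|_1$ and $|x|_0$, and $|x|_C$ is its number of ones in a set $C$ of positions. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in both objectives, and *dominates* $y$ if also $f(x)\ne f(y)$. A function has *no local optima* if every point that is not Pareto optimal is dominated by a Hamming neighbor.

We use Chernoff bounds, including those for geometric variables [3], and the inequality
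$$1-(1-p)^\lambda\ge\frac{\lambda p}{1+\lambda p}.\tag{1}$$
We also use additive drift [9] in the following form. Suppose that, up to some stopping time, a potential stays in $[0,\Phi_{\max}]$ and gains at least $a\lambda_t$ in expectation in each generation $t$. Then the expected number of offspring until that time is at most $\Phi_{\max}/a$.

**Algorithms:** Initial individuals are uniformly random. Each offspring is created independently by choosing a uniformly random parent from the population $P_t$ and flipping each bit with probability $1/n$.

GSEMO [7, 14] starts with one individual and creates one offspring per step. Unless the offspring is dominated by a member of the population, it is inserted and replaces all members that it weakly dominates.

NSGA-II joins its $\mu_t$ parents and $\lambda_t$ offspring into a multiset $R_t$. The first *layer* consists of the non-dominated members of $R_t$, the second of the non-dominated members of the rest, and so on. The $\mu_{t+1}$ survivors are chosen by layer, then by largest crowding distance, then at random. For the crowding distance, a layer is sorted by each objective. The first and last individuals receive $\infty$. Every other individual receives the normalized difference between the values of its two neighbors, or $0$ if the objective is constant on the layer. The two contributions are added.

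The *vanilla* NSGA-II has constant $\mu_t=\mu$ and $\lambda_t=\lambda$. NSGA-II-DYN has $\mu_0=s_0=1$ and
$$\mu_{t+1}=\min\{\mu_t+\lambda_t,\;4s_{t+1}\},$$
where $s_{t+1}$ is the number of distinct objective vectors in the first layer of $R_t$.

**Assumptions:** As in Theorem 10 of [16], we allow any $1\le\lambda_t\le\mu_t$. The cap on the population size in that theorem is at least four times the largest number of mutually incomparable points. It never takes effect, so we omit it. The choice of $\lambda_t$ and the order of ties during sorting may depend on all past objective vectors, on list positions and on independent randomness, but not on the bit strings. Section 3 does not need this last restriction.

**Runtime:** The runtime is the number of evaluations until the population covers the Pareto front. We also assign generation $t$ the *scaled time* $\lambda_t/\mu_t\le1$, which is the expected number of offspring per parent.

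**Problem classes:** In FORK, progress means adding ones to blocks of positions in a prescribed order. Each of $k$ stages offers one binary choice.

**Definition 1.** Let $n=1000k^2$. Split the positions into blocks $C,A_0,A_1$ of size $n/4$ and blocks $B_{j,0},B_{j,1}$, $1\le j\le k$, of size $n/(8k)$. Using the block names as letters, define for $\sigma\in\{0,1\}^k$ the word
$$\omega(\sigma)=\prod_{j=1}^k C^k\,A_{\sigma_j}^2\,B_{j,\sigma_j}\,C^k\,A_{1-\sigma_j}^2 .$$
The $j$-th factor is *stage* $j$. The prefixes of these words, including the empty word, are the *nodes* of a tree. A node *extends* each of its prefixes, including itself. Nodes with two children are *forks*, and the full words are *final*. For $i\in\{0,1\}$, let $a_i(u)$ be the sum of $2^{k-j}$ over all $j$ such that $u$ continues with $A_i$ directly after the fork of stage $j$.

A point $x$ is *at* node $u$ if its number of ones in each block equals the number of occurrences of that letter in $u$. If it is at no node, it is *off the tree*. We set
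$$\mathrm{FORK}(x)=\begin{cases}|x|_0\,\vec1&\text{if $x$ is off the tree,}\\ (n+|x|_1)\,\vec1+n\,(a_1(u),a_0(u))&\text{if $x$ is at a non-final node $u$,}\\ n2^{k+1}\,\vec1&\text{if $x$ is at a final node.}\end{cases}$$

We call two nodes *unrelated* if neither extends the other.

**Lemma 2.** *FORK is well defined, has a one-point Pareto front, and has no local optima. Points on the tree dominate points off the tree. Let $x$ and $y$ be at non-final nodes $u$ and $u'$. If $u'$ properly extends $u$, then $y$ dominates $x$. If $u$ and $u'$ are unrelated, then $x$ and $y$ are incomparable.*

*Proof.* Two distinct nodes of equal length diverge at the fork of some stage $j$. If they end at most two letters after it, their numbers of letters $A_0$ differ. Otherwise their numbers of letters $B_{j,0}$ differ. So each point is at no more than one node.

The values in the three cases of the definition lie in increasing ranges, since $0^n$ is at the root and all nodes are shorter than $n$. Properly extending a node increases its length and decreases neither $a_0$ nor $a_1$. Now let $u$ and $u'$ diverge in stage $j$, with $u$ taking $A_1$. Since $2^{k-j}>\sum_{i>j}2^{k-i}$, we have $a_1(u)>a_1(u')$ and $a_0(u)<a_0(u')$, which gives incomparability.

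Finally, a point off the tree is improved by flipping any one. A point at a non-final node is improved by flipping a zero in the block of a next letter. ∎

In RACE, a large block $C$ competes with a small block $B$ of higher priority.

**Definition 3.** Let $\varepsilon=10^{-4}$, let $n$ be a multiple of $\varepsilon^{-3}$, and let $m=\lfloor\eta n\rfloor$ for a constant $0<\eta\le\varepsilon$ fixed in the proof of Theorem 10. Split the positions into blocks $Z,B,L$ of size $\varepsilon n$ and a block $C$ containing the rest. The *label* $z(x)$ is the integer whose binary digits are the first $m$ bits of $x$ in $L$. Using the first case that applies, we set
$$\mathrm{RACE}(x)=\begin{cases}|x|_0\,\vec1&\text{if }|x|_Z>0,\\ n^32^n\,\vec1&\text{if }|x|_C\ge\varepsilon n,\\ (n+n|x|_B+|x|_C)\,\vec1&\text{if }|x|_B<1.1\varepsilon^2n,\\ (n^3+|x|_C)\,\vec1+n\,(z(x),\,2^m-1-z(x))&\text{otherwise.}\end{cases}$$

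The points in the second case are the Pareto optima. Those in the third case form the *track*, and those in the fourth form the *fan*. Fan points dominate track points, which dominate all points with $|x|_Z>0$. Fan points with different labels are incomparable. RACE has no local optima: flip a one if $|x|_Z>0$, and a zero in $C$ otherwise.

**Key structural lemma:** The next lemma is Lemma 2 of [16], which follows [19], with an added statement about second copies.

**Lemma 4.** *In NSGA-II-DYN, every vector of the first layer of $R_t$ occurs in $P_{t+1}$. If it occurs at least twice in $R_t$, it occurs at least twice in $P_{t+1}$. Hence $P_t$ has exactly $s_t$ non-dominated vectors, and $s_t\le\mu_t\le4s_t$.*

*Proof.* We may assume $\mu_{t+1}=4s_{t+1}$, since otherwise everybody survives. In the first layer, equality in one objective implies equality in both. So the individuals with a given vector are consecutive in both sortings. In each sorting, exactly the first and the last of them receive a positive contribution. Thus at most $4s_{t+1}$ individuals of the first layer have positive crowding distance, and all of these survive. ∎

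## 3 Runtime Analysis of NSGA-II-DYN on Dominance-Ordered Levels

In this section, $\mathcal L_1,\dots,\mathcal L_{h+1}$ is a partition of $\{0,1\}^n$, $n\ge2$, into *levels*, such that every point dominates all points on lower levels. Let $K(x,U)$ be the probability that mutating $x$ gives a point in $U$, and let $K^2(x,U)$ be the same probability for two successive mutations.

The population could grow without control if a large fraction of the offspring reached a new highest level generation after generation. This cannot go on, because one mutation can imitate two.

**Lemma 5.** *For all $x$ and $U$ we have $K^2(x,U)\le\sqrt{eK(x,U)}$.*

*Proof.* Let $p=1/n$. Two mutations flip each bit independently with probability $p'=2p(1-p)$. Therefore
$$\sum_y\frac{K^2(x,y)^2}{K(x,y)}=\Bigl(1+\frac{(p'-p)^2}{p(1-p)}\Bigr)^n=\Bigl(1+\frac{p(1-2p)^2}{1-p}\Bigr)^n\le(1+p)^n\le e.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

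Let $U_t$ be the union of the levels above the highest level in $P_t$. Call an offspring *successful* if it lies in $U_t$, and let $X_t$ be the number of successful offspring. We track the quantity $W_t=\sum_{x\in P_t}K(x,U_t)$. The symbol $\mathrm E_t$ denotes expectation given the past and $\lambda_t$, and $q_t$ is the corresponding probability of $X_t>0$.

**Lemma 6.** $\mathrm E_t[W_{t+1}]\le(1-q_t/2)W_t+\sqrt{e\lambda_t}$.

*Proof.* The offspring $y_1,\dots,y_{\lambda_t}$ are independent samples from $\nu=\mu_t^{-1}\sum_{x\in P_t}K(x,\cdot)$. By Lemma 4, $U_{t+1}$ consists of the levels above all of $R_t$. Since $P_{t+1}\subseteq R_t$,
$$W_{t+1}\le\mu_t\,\nu(U_{t+1})+\sum_iK(y_i,U_{t+1}).$$

If $X_t=0$, the first term equals $W_t$. Given $X_t=j\ge1$, the successful offspring are $j$ independent samples from $\nu(\cdot\mid U_t)$. By symmetry, one more such sample lies on a higher level than all of them with probability at most $1/(j+1)$. So the first term then has expectation at most $W_t/2$.

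For the second term, let $U'$ be the union of the levels above all offspring other than $y_i$, or the whole space if $\lambda_t=1$. Then $U'\supseteq U_{t+1}$, the set $U'$ is independent of $y_i$, and the same symmetry gives $\mathrm E_t[\nu(U')]\le1/\lambda_t$. Lemma 5 and Jensen's inequality yield
$$\mathrm E_t[K(y_i,U')]=\mathrm E_t\Bigl[\frac1{\mu_t}\sum_{x\in P_t}K^2(x,U')\Bigr]\le\sqrt{e\,\mathrm E_t[\nu(U')]}\le\sqrt{e/\lambda_t}.$$
Summing over $i$ completes the proof. ∎

**Theorem 7.** *Suppose that for each $i\le h$, mutating any point of $\mathcal L_i$ gives a point on a higher level with probability at least $p_i>0$. Started from any point of $\mathcal L_{i_0}$, $i_0\le h$, NSGA-II-DYN reaches $\mathcal L_{h+1}$ within $800H$ expected evaluations, where $H=\sum_{i=i_0}^h1/p_i$.*

*Proof.* Let $\tau$ be the number of generations needed. All sums below run over $t<\tau$, and we put $T=\sum\lambda_t$. Let $N$ count, over all these generations, the offspring up to and including the first successful one, or all offspring if there is none. By Lemma 4, at least a quarter of $P_t$ lies on its highest level. Hence $\mathrm E[\tau]\le\mathrm E[N]\le4H$. In particular $\mathrm E[T]$ is finite, as $\lambda_t\le4\cdot2^n$.

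After a generation with a success we have $\mu_{t+1}\le4X_t$. Any other generation increases the population size by at most $\lambda_t$. Since $\lambda_t\le\mu_t$, the generations with a success create at most $1+4\sum X_t+N$ offspring in total. Thus
$$T\le1+2N+4\sum X_t.\tag{2}$$

Inequality (1) and $\mathrm E_t[X_t]=\lambda_tW_t/\mu_t\le W_t$ give $\mathrm E_t[X_t]\le q_t(1+W_t)$. Every level is left at most once, so $\mathrm E[\sum q_t]\le H$. Summing Lemma 6, and using $W_0\le1$ and the Cauchy–Schwarz inequality, we obtain
$$\mathrm E\Bigl[\sum q_tW_t\Bigr]\le2+2\,\mathrm E\Bigl[\sum\sqrt{e\lambda_t}\Bigr]\le2+2\sqrt{e\,\mathrm E[\tau]\,\mathrm E[T]}\le2+4\sqrt{eH\,\mathrm E[T]}.$$
Since $H\ge1$, inequality (2) now gives $\mathrm E[T]\le21H+27\sqrt{H\,\mathrm E[T]}$. Hence $\mathrm E[T]\le28^2H$, and the initial point adds one evaluation. ∎

For $\mathrm{CLIMB}_\ell$, Lemma 6 of [16] provides $p_i=(n/2-i)/(4en)$ for the points of nonzero fitness with $i$ ones in the first half. So NSGA-II-DYN reaches the front in $O(n\log n)$ expected evaluations from every initial point of nonzero fitness.

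## 4 Runtime Analysis of GSEMO and the Vanilla NSGA-II on FORK and RACE

We first collect the mutation probabilities on FORK. The *offset* of a node is its number of letters after its longest prefix that is a fork, if there is one. Consecutive forks are $2k+5$ letters apart. Let $\mathrm{cost}(u)=k$ for nodes of offset 1 or 2, and $\mathrm{cost}(u)=1$ for all other nodes. Call a mutation *rare* if it flips at least $k$ bits, or if it flips a one in some $B_{j,i}$ together with a bit in $B_{j,1-i}$.

**Lemma 8.** *Let $x$ be at a non-final node $u$, and let $y$ be its offspring.*

1. *For each child of $u$, the point $y$ is at this child with probability at least $1/(22k)$ if $u$ has offset 2, and at least $1/22$ otherwise.*
2. *The mutation is rare with probability at most $1/(4n)$. If it is not rare and $y$ is at a node $u'$ unrelated to $u$, then $u$ and $u'$ both end at most $k+1$ letters after the fork where they diverge.*
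3. *The point $y$ is at a node unrelated to $u$ with probability at most $3k/n$ if $u$ has offset 1, and at most $1/n$ otherwise.*
4. *Let $v$ be a fork, and let $u$ be $v$ or one of the $k$ nodes directly before $v$. Given that $y$ is at a node extending $v$, each of the nodes $v$, $vA_0$ and $vA_1$ has probability at least $1/33$.*

*Proof.* (1) The blocks $C,A_0,A_1$ each contain at least $n/8$ zeros, and an unused block $B_{j,i}$ contains $n/(8k)$. A given single-bit flip has probability at least $1/(en)$, and $8e<22$.

(2) The probability is at most $\frac1{k!}+k\cdot\frac1n\cdot\frac1{8k}\le\frac1{4n}$. Suppose $u$ and $u'$ diverge in stage $j$. If both end at least three letters after this fork, then one contains $B_{j,0}$ and the other $B_{j,1}$, so the mutation is rare. Otherwise one of them ends at most two letters after the fork. Their lengths differ by less than $k$ unless the mutation is rare.

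(3) Suppose the mutation is not rare. By (2), the nodes diverge at the last fork of $u$, after which $u$ takes some letter $A_i$, and $u'$ has no letter $A_i$ after this fork. So the mutation flips a one in $A_i$, and it flips two such ones unless $u$ has offset 1. There are at most $2k$ ones in $A_i$. These events therefore have probability at most $2k/n$ and $2k^2/n^2=1/(500n)$, respectively. Adding $1/(4n)$ gives the claim.

(4) The letter counts of $u$ and $v$ differ only by some $i\ge0$ letters $C$. Let $g_j$ be the probability that $|y|_C=|x|_C+j$. The number $X$ of flipped zeros in $C$ satisfies
$$\Pr(X=a+1)\le\frac{n/4}{n-1}\Pr(X=a)\le\frac13\Pr(X=a)\qquad\text{for all }a\ge0.$$
Conditioning on the number of flipped ones gives $g_{j+1}\le g_j/3$ for $j\ge0$. So $y$ is at a node extending $v$ with probability at most $\sum_{j\ge i}g_j\le3g_i/2$. Flips outside $C$ are independent of those inside, so, as in (1), each of the three nodes has probability at least $g_i/22$. ∎

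On both functions, a run begins by removing ones until it enters a set $G$ that contains $0^n$. For FORK, $G$ is the tree, and for RACE, $G=\{x:|x|_Z=0\}$. Let $t_0$ be the first $t$ with $P_t\cap G\ne\emptyset$. The next lemma shows that $G$ is entered close to $0^n$.

**Lemma 9.** *Consider GSEMO or NSGA-II-DYN. We have $|P_{t_0}|\le8$. On FORK, all members of $P_{t_0}$ have at most $8k$ ones with probability $1-2^{-\Omega(k)}$. On RACE, they all have at most $8\varepsilon^3n$ ones with probability $1-2^{-\Omega(n)}$, where the constant does not depend on $\eta$.*

*Proof.* At least three quarters of the letters of any node are $C$. So for FORK, at most a fraction $2^i4^{-3i/4}=2^{-i/2}$ of the strings with $i$ ones lies in $G$. For RACE, this fraction is at most $(1-\varepsilon)^i$. Put $w=k$ or $w=\varepsilon^3n$, respectively. Then the fraction is $2^{-\Omega(w)}$ for all $i\ge w$.

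Couple the run with a run on $x\mapsto|x|_0\vec1$. Both create the same points up to and including the first generation that creates a point of $G$. The second run has at most four parents and four offspring per generation. Each of its generations lowers the smallest number of ones with probability at least $1/(4en)$. So it finds $0^n$ within $n^3$ generations with probability $1-2^{-\Omega(n)}$.

The second run is invariant under permutations of the positions. Hence each of its points is uniformly distributed given its number of ones. By a union bound, with probability $1-O(n^3)(2^{-\Omega(w)}+1/w!)$, these generations create no point of $G$ with $w$ or more ones and never flip $w$ or more bits at once.

In that case, sort the individuals by their numbers of ones. Consecutive numbers always differ by less than $w$, since this property is preserved by adding offspring and by deleting the largest numbers. When $G$ is entered, there are at most eight individuals, and one of them has fewer than $w$ ones. So all have fewer than $8w$ ones. ∎

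**Theorem 10.** *GSEMO optimizes FORK in $O(n\log n)$ expected evaluations from every initial point. If $\eta$ is sufficiently small, it optimizes RACE from a random initial point in $O(n\log n)$ expected evaluations.*

*Proof.* Before $t_0$ there is a single individual. If it has $i$ ones, it improves with probability at least $i/(en)$. Thus $\mathrm E[t_0]=O(n\log n)$, and afterwards the population stays in $G$.

*FORK:* For a node $u$, let $\psi(u)$ be $44$ times the total cost of the non-final nodes on a path from $u$ to a final node. This does not depend on the path, and $\psi(u)\le44k(4k+3)\le220k^2$. Let $\Psi$ be the sum of $\psi$ over the nodes of all individuals.

Suppose the parent is at $u$. An offspring at an unrelated node raises $\Psi$ by at most $220k^2=0.22n$. No other offspring raises $\Psi$, because it is rejected or replaces its parent. An offspring at a child of $u$ lowers $\Psi$ by at least $44\,\mathrm{cost}(u)$. By Lemma 8, the expected decrease is at least $2k-0.66k$ if $u$ has offset 1, and at least $2-0.22$ otherwise. By additive drift, an optimum is found after at most $220k^2=O(n)$ further steps in expectation.

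*RACE:* Assume the event of Lemma 9, and consider the next $N=1.05\varepsilon n$ steps. With probability $1-2^{-\Omega(n)}$, they flip at most $1.09\varepsilon^2n$ bits in $B$, so no fan point is created.

On the track, the population is a single point $x$, and each step increases $|x|_C$ by at least $Y-2Y'$. Here $Y$ is the number of flips in $C$ if no bit of $Z\cup B$ flips, and $0$ otherwise, while $Y'$ is the number of flipped ones in $C$. The variables $Y$ are independent and identically distributed, with exponential tails and mean at least $1-5\varepsilon$. Given the past, $Y'$ is stochastically dominated by $\mathrm{Bin}(\varepsilon n,1/n)$. Since $(1-10\varepsilon)N>\varepsilon n$, Chernoff bounds show that an optimum is found within these $N$ steps.

The total failure probability is at most $2^{-\kappa n}$, for a constant $\kappa>0$ independent of $\eta$. After a failure, the track is left within $O(n)$ expected steps, because $|x|_B$ increases with constant probability. In the fan there are at most $2^m$ individuals. The largest value of $|x|_C$ never decreases there, and it increases with probability $\Omega(2^{-m})$ per step. So a failure costs $O(2^mn)$ expected evaluations, and $\eta=\min\{\kappa,\varepsilon\}$ suffices. ∎

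The vanilla NSGA-II succeeds because its population stays bounded and retains the best value of the first objective.

**Theorem 11.** *For all $\mu\ge4$ and $\lambda\ge1$, the vanilla NSGA-II optimizes FORK and RACE in $O(\mu n^2+\lambda n)$ expected evaluations.*

*Proof.* At most four individuals of the first layer have infinite crowding distance, and one of them maximizes $f_1$. So the largest $f_1$-value never decreases. Suppose the search space is divided into classes of increasing $f_1$-value, and mutation leaves class $i$ upwards with probability at least $p_i$. By (1), the expected runtime is at most $\mu+\sum_i(\lambda+\mu/p_i)$. It suffices to find $O(n)$ classes with $\sum_i1/p_i=O(n^2)$.

The optima form the top class. Outside $G$ we classify points by their number of ones, which contributes $O(n\log n)$ to the sum.

*FORK:* Let $N_j$ consist of the non-final nodes that diverge from $\omega(1,\dots,1)$ in stage $j$ and have completed that stage. Each $N_j$ is one class. Each of the $O(k^2)$ remaining non-final nodes is a class of its own, left with probability at least $1/(22k)$. These classes are ordered by $f_1$, since $f_1$ compares nodes first by $a_1$ and then by length.

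A completed stage contains two letters $A_0$ and two letters $A_1$, whatever the choice at its fork. So moving the one from $B_{j,0}$ to $B_{j,1}$ leads from $N_j$ to a higher class. This has probability at least $1/(8enk)$. The total contribution is $O(k^3+nk^2)=O(n^2)$.

*RACE:* Classify track points by $|x|_B$, and fan points by the number of leading ones of their label. Subdivide the fan points with the all-ones label by $|x|_C$. Each of these $O(n)$ classes is left by a single bit flip, so $p_i\ge1/(en)$. ∎

## 5 Runtime Analysis of NSGA-II-DYN on FORK and RACE

Both lower bounds compare two rates in scaled time. Reaching an optimum takes scaled time $\Omega(n)$, while the number $s_t$ of non-dominated vectors doubles much faster. We begin with the speed limit.

**Lemma 12.** *For every $\Gamma>0$, with probability at least $1-2^{-\Gamma}$, all $t\ge t_0$ and all $x\in P_t$ satisfy*
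$$|x|_C\le\Gamma+3+\max_{y\in P_{t_0}}|y|_C+\sum_{i=t_0}^{t-1}\log_2\Bigl(1+\frac{e\lambda_i}{\mu_i}\Bigr).$$
*Each summand is at most $4\lambda_i/\mu_i$, and at most $3\lambda_i/4$ if $\mu_i=4$.*

*Proof.* An offspring $y$ of $x$ satisfies $\mathrm E[2^{|y|_C}]\le(1+1/n)^n2^{|x|_C}\le e\,2^{|x|_C}$. Hence
$$\sum_{x\in P_t}2^{|x|_C}\Big/\prod_{i=t_0}^{t-1}\Bigl(1+\frac{e\lambda_i}{\mu_i}\Bigr)$$
is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $2^\Gamma$ times its initial value with probability at most $2^{-\Gamma}$. Now use $|P_{t_0}|\le8$. The bounds on the summands follow from $e^e<16$ and $1+e/4<2^{3/4}$. ∎

The next lemma turns a bound on the expected doubling time into exponential growth.

**Lemma 13.** *Suppose that from some stopping time on, $s_t$ does not decrease until an optimum is found. Suppose also that whenever $s_t\le M$, the expected scaled time until $s_t$ doubles or an optimum is found, given the past, is at most $b$, where $b\ge1$. Then for $J\in\mathbb N$, with probability at least $1-e^{-J/8}$, within scaled time $3bJ$ an optimum is found or $s_t\ge\min\{M,2^{J/4}\}$.*

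*Proof.* Divide the run into rounds. A round ends with a success when $s_t$ has doubled or exceeds $M$, or when an optimum is present. Otherwise it ends once it has lasted more than $2b$ in scaled time. A round lasts at most $2b+1\le3b$, and it succeeds with probability at least $1/2$ by Markov's inequality. By a Chernoff bound, at least $J/4$ of the first $J$ rounds succeed with probability at least $1-e^{-J/8}$. ∎

The main step is to bound the doubling time on FORK. Each branch of the population reaches its next fork in scaled time $O(k)$, and should then split with probability of order $\lambda_t/\mu_t$. However, dominated individuals may carry a branch past a fork before it can split. We therefore use a potential that works for every composition of the population.

**Lemma 14.** *Consider NSGA-II-DYN on FORK in a generation from $t_0$ on in which no optimum is present, and let $s$ be the current value of $s_t$. Let $0<\rho\le1$ be such that $\lambda_t\ge\rho\mu_t$ whenever $\mu_t\le8s$. Then the expected scaled time until $s_t\ge2s$ or an optimum is found is $O(k/\rho)$.*

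*Proof.* We stop once a final node is reached. So we may evaluate final nodes by the formula for non-final nodes, which changes only the last selection step.

Call the maximal nodes occupied by $P_t$ its *tips*, and call their prefixes *explored*. By Lemmas 2 and 4, there are $s_t$ tips, and explored nodes stay explored. In particular, neither $s_t$ nor $\mu_t$ decreases. We say that an offspring extends a node if it is at a node extending it.

Define $\delta_0,\delta_1,\delta_2$ by
$$\delta_2=\rho/300,\qquad\delta_1=\delta_2/33,\qquad\delta_0=\delta_1/2200.$$
We assign each fork $v$ a value $\mathrm{val}_t(v)$ as follows.

- It is *single*, with value $\delta_1$, if it is a tip with exactly one individual.
- It is *armed*, with value $\delta_2$, if it is a tip with at least two individuals, or if it has exactly one explored child and at least one individual.
- It is *split*, with value $1/2$, if both children are explored.
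- Otherwise its value is $0$.

For a node $u$, add up the costs of the nodes from its longest prefix that is a fork (or from the root, if there is none) up to but excluding $u$. Let $\varphi(u)$ be this sum divided by $5k$. Then $0\le\varphi\le1$, and $\varphi$ vanishes on forks. Finally, let $d_t$ be $4s_t$ minus the number of individuals of $P_t$ on the tree. Our potential is
$$\Phi_t=\delta_0\sum_{\text{tips }u}\varphi(u)+\sum_{\text{forks }v}\mathrm{val}_t(v)+\Bigl(\frac{s_t}2-16\delta_1d_t\Bigr).$$
There are $s_t-1$ split forks and at most $4s_t$ single or armed ones, and $0\le d_t\le4s_t$. Hence $0\le\Phi_t\le2s_t$. Since $s_{t+1}\le s_t+\lambda_t\le5s_t$, we have $\Phi_t\le20s$ up to and including the stopping time.

Fix a generation before that time, and write $\mu=\mu_t$ and $\lambda=\lambda_t$. Let $\zeta$ be the fraction of $P_t$ that is off the tree.

**Step 1: Irregular offspring.** Let $v$ be a fork without an explored child. An offspring extending $v$ is *regular for $v$* if its parent is at $v$ or at one of the $k$ nodes directly before $v$. Otherwise it is *irregular for $v$*.

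An irregular offspring has a parent off the tree or comes from a rare mutation. Indeed, suppose its parent is at a node $u$, which cannot properly extend $v$. If $u$ is a prefix of $v$, then more than $k$ bits were flipped. Otherwise $u$ diverges from $v$ at least $2k+5$ letters before $v$, and Lemma 8(2) applies. So the expected number of offspring that are irregular for some fork is at most $\lambda(\zeta+1/n)$.

**Step 2: Progress of the tips.** For each tip $u$ of $P_t$, choose a tip $u^*$ of $P_{t+1}$ extending it, and put
$$g(u)=\delta_0\bigl(\varphi(u^*)-\varphi(u)\bigr)+\sum_{\text{forks $v$ properly extending }u}\mathrm{val}_{t+1}(v).$$
The forks in this sum have value $0$ at time $t$. Different tips $u$ involve different forks and different $u^*$.

Let $I$ indicate that some offspring is at a child of $u$, and let $g_0=\delta_0I\,\mathrm{cost}(u)/(5k)\le\delta_0$. By Lemma 8(1) and inequality (1), we have $\Pr(I=1)\ge\lambda/(23\mu\,\mathrm{cost}(u))$. Hence
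$$\mathrm E[g_0]\ge\frac{\delta_0\lambda}{115k\mu}.$$

If no fork properly extends $u$, then $g(u)\ge g_0$. The same holds if $u$ is a fork. In that case $\varphi(u)=0$, and a tip $u^*\ne u$ either has $\varphi(u^*)\ge1/(5k)$ or is a fork of value at least $\delta_1$.

In the remaining case, let $v$ be the unique next fork after $u$. If no offspring extends $v$, then again $g(u)\ge g_0$. If some offspring does, then
$$g(u)\ge g_0-2\delta_0+\mathrm{val}_{t+1}(v).$$
Condition on which offspring are regular for $v$ and which are irregular for $v$. The offspring remain independent. Suppose there is a regular one and no irregular one, and apply Lemma 8(4). With exactly one regular offspring, $v$ becomes single with probability at least $1/33$. With two or more, the first two split $v$ with probability at least $1/33^2$. In both cases the expected new value of $v$ is at least $\delta_1/33^2\ge2\delta_0$.

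So the expected gain $\mathrm E[g(u)]$ falls short of $\mathrm E[g_0]$ by at most $2\delta_0$ times the probability that some offspring is irregular for $v$.

**Step 3: Forks of positive value.** Split forks stay split. Let $v$ be single or armed.

*Case 1: $v$ is not a tip.* Some individual is at $v$, so the missing child is created with probability at least $\lambda/(23\mu)\ge\rho/23$. The expected change of the value is at least $\rho/46-\delta_2\ge0$.

*Case 2: $v$ is a tip and $\lambda\ge2$.* Let $q$ be the probability that some offspring properly extends $v$. If none does, the value does not decrease, by Lemma 4. With probability at least $q/2$, one of the first $\lceil\lambda/2\rceil$ offspring properly extends $v$. The other $\lfloor\lambda/2\rfloor\ge\lambda/3$ offspring then create the opposite child with probability at least $\rho/69$. The expected change is at least $q(\rho/276-\delta_2)\ge0$.

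*Case 3: $v$ is a tip and $\lambda=1$.* At most one individual is removed. Together with Lemma 4, this shows that an armed $v$ stays armed. The value of a single $v$ changes only if the offspring extends $v$. A regular offspring makes $v$ armed with probability at least $1/33$, so the expected change is then at least $\delta_2/33-\delta_1=0$. An irregular offspring causes a loss of at most $\delta_1$.

The forks at which Steps 2 and 3 charge irregular offspring extend different tips, so each offspring is charged at most once. There are at least $\mu/4$ tips, and $2\delta_0\le\delta_1$. By Step 1, the first two terms of $\Phi_t$ together have expected gain at least
$$\frac{\delta_0\lambda}{460k}-\delta_1\lambda\Bigl(\zeta+\frac1n\Bigr).\tag{3}$$

**Step 4: Individuals off the tree.** Let $Y$ be the number of offspring on the tree. At least a quarter of the parents are on the tree, and a mutation flips no bit with probability at least $1/4$. So $\mathrm E[Y]\ge\lambda/16$. Selection prefers every individual on the tree to every individual off it, and hence
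$$d_{t+1}=\max\{0,\;d_t+4(s_{t+1}-s_t)-Y\}\le d_t+4(s_{t+1}-s_t)-\min\{d_t,Y\}.$$
Since $d_t\ge\zeta\mu\ge\zeta Y$, the minimum is at least $\zeta Y$. As $64\delta_1\le1/2$, the last term of $\Phi_t$ has expected gain at least $16\delta_1\zeta\,\mathrm E[Y]\ge\delta_1\lambda\zeta$.

Adding this to (3) and using $n=1000k^2$, we see that for large $k$ the potential gains at least $\delta_0\lambda/(500k)$ in expectation. By additive drift, the expected number of offspring until the stopping time is at most $10^4ks/\delta_0$. Each of them contributes at most $1/s$ to the scaled time, which proves the lemma. ∎

We can now prove the lower bound for FORK.

**Theorem 15.** *Let $\alpha\in[0,1]$ and $\gamma\in(0,1]$ be constants. Consider NSGA-II-DYN on FORK under the assumptions of Section 2, with $\lambda_t\ge\gamma\mu_t^\alpha$ for all $t$.*

1. *If $\alpha=1$, then with probability $1-2^{-\Omega(\sqrt n)}$ the population size, and hence the number of evaluations, reaches $2^{\Omega(\sqrt n)}$ before an optimum is found.*
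2. *If $\alpha<1$, the expected runtime is $\Omega(n^{1+1/(2-2\alpha)})$. In particular, it is $\Omega(n^{3/2})$ for every choice of $1\le\lambda_t\le\mu_t$.*

*Proof.* Measure scaled time from $t_0$. Every optimum has $|x|_C=2k^2$. By Lemma 9 and Lemma 12 with $\Gamma=k$, with probability $1-2^{-\Omega(k)}$ all individuals up to scaled time $k^2/4$ satisfy $|x|_C\le k^2+9k+3<2k^2$. In that case no optimum is found by this time.

Lemma 14 applies with $\rho=\gamma(8s)^{\alpha-1}$ and gives an expected doubling time of $O(ks^{1-\alpha})$.

(1) Apply Lemma 13 with $b=\Theta(k)$, $M=\infty$ and $J=\lfloor k^2/(12b)\rfloor=\Theta(k)$.

(2) The starting values of successive doublings grow at least geometrically. So the expected scaled time until $s_t\ge M$ or an optimum is found is $O(kM^{1-\alpha})$. For a suitable $M=\Theta(k^{1/(1-\alpha)})$, this is at most $k^2/16$. By Markov's inequality, with probability at least $1/2-o(1)$ we have $s_t\ge M$ by scaled time $k^2/8$ and no optimum by scaled time $k^2/4$. Each unit of scaled time in between costs at least $M$ evaluations. The expected runtime is therefore $\Omega(k^2M)$. ∎

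On the track of RACE, every lineage of NSGA-II-DYN gains ones in $C$ more slowly than GSEMO does, while ones in $B$ arrive at almost the same rate. This sends the algorithm into the fan for any offspring numbers.

**Theorem 16.** *Under the assumptions of Section 2, for every choice of $1\le\lambda_t\le\mu_t$, NSGA-II-DYN needs $2^{\Omega(n)}$ evaluations on RACE with probability $1-2^{-\Omega(n)}$.*

*Proof.* Each event that we assume below fails with probability $2^{-\Omega(n)}$. Assume the event of Lemma 9, and that the initial point has more than $8\varepsilon^3n$ ones. Then $G$ is entered on the track, and the initial point has been removed by then. Let $t_1$ be the first $t$ for which $P_t$ contains a fan point or an optimum. We have $s_t=1$ for all $t<t_1$, and hence $\mu_t=4$ for $t_0\le t<t_1$.

**Phase 1: The fan is reached early.** Consider the individuals on the track with the largest value of $|x|_B$. They dominate all others. While there are fewer than four of them, each generation creates another one with probability at least $1/16$. Once there are four, each offspring has a larger value of $|x|_B$ and no one in $Z$ with probability at least
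$$(\varepsilon-1.1\varepsilon^2)(1-2\varepsilon)\ge\varepsilon(1-4\varepsilon).$$
So the number of evaluations spent on one value of $|x|_B$ is stochastically dominated by $4(G_1+G_2+G_3)+G_4+3$. Here the $G_i$ are independent geometric variables, with success probability $1/16$ for $i\le3$ and $\varepsilon(1-4\varepsilon)$ for $i=4$. The mean is at most $1.02/\varepsilon$, and there are at most $1.1\varepsilon^2n$ values. By a Chernoff bound, we may assume that at most $1.2\varepsilon n$ evaluations lie between $t_0$ and $t_1$.

Assume also the event of Lemma 12 with $\Gamma=\varepsilon n/100$. Then up to scaled time $\varepsilon n/100$ after $t_1$, all individuals satisfy
$$|x|_C\le0.01\varepsilon n+3+8\varepsilon^3n+\tfrac34\cdot1.2\varepsilon n+0.04\varepsilon n<\varepsilon n.$$
Thus no optimum is found by then, and $P_{t_1}$ contains a fan point.

**Phase 2: The population grows exponentially.** From $t_1$ until an optimum is found, $s_t$ is the number of distinct labels of fan points created so far. By Lemma 4, each of these labels is carried by a fan point in $P_t$.

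The edge-isoperimetric inequality [8] states that at least $r(m-\log_2r)$ edges leave any set of $r$ vertices of $\{0,1\}^m$. So while $s_t\le2^{m/2}$, at least $s_tm/2$ edges leave the set of present labels. By (1), a missing label with $j$ present neighbors is created in generation $t$ with probability at least $\lambda_tj/(2en\mu_t)$. The expected number of new labels is therefore at least
$$\frac{\lambda_ts_tm}{4en\mu_t}\ge\frac{\lambda_tm}{16en}=\Omega(\lambda_t).$$

Start from $s\le2^{m/2-1}$ labels, and stop when their number has doubled or an optimum is found. There are then at most $10s$ labels. By additive drift, this takes $O(s)$ expected evaluations and hence $O(1)$ expected scaled time. Now apply Lemma 13 with $b=O(1)$, $M=2^{m/2-1}$ and $J=\lfloor\varepsilon n/(300b)\rfloor$. With probability $1-2^{-\Omega(n)}$, the number of labels reaches $2^{\Omega(n)}$ before an optimum is found, and each label has cost an evaluation. ∎

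The order of this exponent is the largest possible for functions with a one-point front and no local optima. On such a function, the set of points weakly dominated by the population never shrinks. It grows with probability at least $1/(4en2^n)$ in each generation, and a generation costs at most $4\cdot2^n$ evaluations. So the expected runtime is always $2^{O(n)}$.

## 6 Conclusions and Discussions

The hill-climbing guarantee of [16] holds on all bi-objective problems whose levels are ordered by dominance. It does not extend to all problems without local optima. There, NSGA-II-DYN can take exponential time even though GSEMO and NSGA-II with any polynomial fixed sizes $\mu\ge4$ and $\lambda$ are efficient. On FORK this happens although GSEMO is fast from every initial point.

Our results have some limitations. Both functions are constructed, and both have exponentially many incomparable objective vectors, which is necessary for the population to become exponential. For $\lambda_t=1$ we prove only $\Omega(n^{3/2})$ on FORK, and we do not know whether the runtime is polynomial in that case.

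The lower bounds also use the requirement of [16] that the cap on the population size never takes effect. With a cap $r\ge4$, the proof of Theorem 11 gives $O(rn^2)$ expected evaluations on both functions. Thus the condition that protects every non-dominated vector also permits the slowdown. It would be interesting to find a rule without a problem-specific cap that retains Theorem 7 and the speedup on CLIMB while solving FORK and RACE in polynomial time.
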